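# The Exact Exponential Rate of Best Finite Approximation to Dirichlet Process Location-Scale Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

Simulation-based inference for functionals of a Dirichlet process mixture replaces each posterior draw by a finite mixture, customarily a truncated stick-breaking series. We determine how small this mixture can be when its weights, means and variances are chosen freely. The setting is univariate location-scale mixing of normals, with fixed precision $\nu$ and a base distribution having an almost everywhere continuous density. As $\epsilon\to0$ with the data fixed, $(\kappa+o(1))\log(1/\epsilon)$ components are necessary and sufficient for accuracy $\epsilon$, for almost every prior or posterior draw. Necessity holds for uniform approximation of the distribution function on the whole line, even with signed weights. Sufficiency holds in total variation with nonnegative weights. The constant $\kappa$ solves an energy problem involving only $\nu$ and the base distribution of the variance. It is positive and strictly smaller than $\nu$, the constant for truncation. For inverse gamma variances with shape $a$, it is asymptotic to $4\log\nu/(3\pi^2a)$ as $\nu\to\infty$.

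**Key Words:** Dirichlet process mixing; Finite mixtures; Green energy; Lower bounds; Stick-breaking; Truncation.

## 1. INTRODUCTION

A Dirichlet process mixture model can be fitted without ever representing its mixing distribution. Inference for quantiles, hazards or the distribution of a maximum, however, calls for draws of the random population distribution itself. Gelfand and Kottas (2002) supplied such draws by fitting the marginalized model and then truncating the series of Sethuraman (1994). They proved that the resulting functionals converge as the number of terms grows. With sample size $n$, precision $\nu$ and tolerance $\epsilon$, their rule uses about $(\nu+n)\log(1/\epsilon)$ terms.

Truncation is now well understood. Muliere and Tardella (1998) showed that about $\nu\log(1/\epsilon)$ terms of a Dirichlet process leave unassigned mass $\epsilon$. The same count applies to the posterior, to first order, once repeated atoms are merged. Further error bounds and extensions appear in Ishwaran and James (2001), Arbel, De Blasi, and Prünster (2019), and Campbell, Huggins, How, and Broderick (2019).

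A distinctive feature of the Gelfand–Kottas approach is that approximation takes place *after* fitting. The finite mixture therefore need not define a convenient prior, or even use the atoms of the draw. It only has to be close to the realized population distribution. We may thus ask for the smallest mixture that is close enough.

The available answers concern worst cases. Ghosal and van der Vaart (2001) used moment matching to obtain upper bounds, polylogarithmic in $1/\epsilon$, for location and location-scale mixtures with restricted parameters. The closest work we know is that of Ma, Wu, and Yang (2024). For several classes of location mixtures with a common known variance, they found the worst-case number of components up to constant factors. These results give no lower bound for an individual Dirichlet process draw, nor for approximants with free variances.

We obtain the first-order answer, including its constant, for almost every draw from the univariate normal location-scale model. We assume only that the base distribution has an almost everywhere continuous density. No finite mixture can approximate the whole distribution function faster than geometrically, yet truncation never attains the best geometric rate. For the prior used by Gelfand and Kottas, the possible saving over truncation with merged atoms is a factor between 2.17 and 3. For inverse gamma variances and large $\nu$, the cost grows like $\log\nu$ rather than $\nu$.

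Several tools are borrowed from approximation theory. Green energies govern rational approximation (Gonchar and Rakhmanov 1989), and modified energy problems arise for discrete measures (Rakhmanov 1996). Blaschke products describe optimal linear approximation of analytic functions (Fisher and Micchelli 1980). We reach that setting through the transform of Bargmann (1961), and our lower bound counts sign patterns following Warren (1968). The main new step shows that, on the exponential scale, each random normal component supplies three usable degrees of freedom. This single estimate yields both bounds.

Section 2 fixes the model and the classes of approximations. Section 3 describes the construction and states the main results. Section 4 evaluates the constant, and Section 5 explains the role of the tails. Proofs are collected in the Appendix.

## 2. DIRICHLET PROCESS MIXING AND FINITE MIXTURES

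### 2.1 THE MODEL

Let $\theta=(\mu,\phi)\in\Theta=\mathbb R\times(0,\infty)$, and let $K(\cdot;\theta)$ be the $N(\mu,\phi)$ distribution function. For a finite signed measure $Q$ on $\Theta$, put

$$F(y;Q)=\int K(y;\theta)\,Q(d\theta),$$

and let $f(\cdot;Q)$ be the corresponding density. The prior is $G\sim DP(\nu G_0)$ with $\nu>0$ fixed (Ferguson 1973), and we write $\alpha=\nu G_0$. Throughout we assume:

**(A)** *$G_0$ has a Lebesgue density on $\Theta$ that is continuous almost everywhere.*

The data $D$ are any fixed finite sample, possibly censored, with finite positive marginal likelihood. By Bayes' theorem, the posterior $[G\mid D]$ is absolutely continuous with respect to the prior. Hence "almost surely" below refers equally to the prior and to every such posterior.

### 2.2 THE CLASSES OF APPROXIMATIONS

Let $J^+(\epsilon;G)$ be the smallest number of atoms of a probability measure $Q$ with

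$$\|f(\cdot;Q)-f(\cdot;G)\|_1<\epsilon .$$

Let $J^-(\epsilon;G)$ be the smallest number of atoms of a signed measure $Q$ with

$$\sup_{y\in\mathbb R}|F(y;Q)-F(y;G)|<\epsilon .$$

Clearly $J^-\le J^+$. In both cases $Q$ may depend on all of $G$, and its atoms may lie anywhere in $\Theta$. No bound is placed on the signed weights.

## 3. THE OPTIMAL NUMBER OF COMPONENTS

Section 3.1 defines the constant and explains it informally. Section 3.2 gives the formal statements.

### 3.1 THE APPROACH

Put

$$g(\theta,\theta')=\log\frac{\phi+\phi'}{|\phi-\phi'|}\ge0$$

and define

$$\kappa=\sup_{0\le h\in L^2(\alpha)}\Big\{\int(2h-h^2)\,d\alpha-\frac32\iint g(\theta,\theta')h(\theta)h(\theta')\,\alpha(d\theta)\,\alpha(d\theta')\Big\}. \tag{3.1}$$

Optimizing over the total mass of $h\alpha$ gives the equivalent form

$$\frac1\kappa=\inf_{P}\Big\{\frac1\nu\int\Big(\frac{dP}{dG_0}\Big)^2dG_0+\frac32\iint g\,dP\,dP\Big\}, \tag{3.2}$$

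where $P$ ranges over probability measures absolutely continuous with respect to $G_0$. By Jensen's inequality, $h$ may be taken to depend on $\phi$ alone. Thus the base distribution of the means does not affect $\kappa$.

To see where (3.1) comes from, write $L=\log(1/\epsilon)$. The weights of $G$ behave like $e^{-t}$, where the pairs $(t,\theta)$ form a Poisson process with intensity $dt\,\alpha(d\theta)$. Truncation keeps the atoms with $t\le L$, about $\nu L$ of them.

Suppose instead that we keep those with $t\le Lh(\theta)$ and move them slightly to imitate the others. Each retained component has three adjustable parameters, which are shared between the even and odd parts of the density. Each condition matched at variance $\phi'$ shrinks the corresponding part of the residual of a discarded component by roughly $|\phi-\phi'|/(\phi+\phi')$. The total shrinkage is about $e^{-LV(\theta)}$, where $V=\frac32\int g(\cdot,\theta')h(\theta')\,\alpha(d\theta')$. Accuracy $e^{-L}$ then asks that $h+V=1$, which is the optimality condition for (3.1).

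### 3.2 THEORETICAL RESULTS

We begin with the lower bound.

**Theorem 1.** *Under (A), almost surely,*

$$\liminf_{\epsilon\to0}\frac{J^-(\epsilon;G)}{\log(1/\epsilon)}\ge\kappa .$$

The bound holds draw by draw, so it applies to every algorithm, randomized or not. It is attained by ordinary mixtures.

**Theorem 2.** *Under (A), almost surely there are probability measures $Q_\epsilon$ with at most $(\kappa+o(1))\log(1/\epsilon)$ atoms, as $\epsilon\to0$, such that $\|f(\cdot;Q_\epsilon)-f(\cdot;G)\|_1<\epsilon$. If $\int\phi^{-1/2}dG_0<\infty$, they can be chosen so that also $\sup_y|f(y;Q_\epsilon)-f(y;G)|<\epsilon$.*

Theorem 3 below shows that $0<\kappa<\nu$. Combining the two bounds gives the exact rate.

**Corollary 1.** *Under (A), almost surely $J^\pm(\epsilon;G)/\log(1/\epsilon)\to\kappa$. Equivalently, in either sense of Section 2.2, the best $J$-component approximation has error $\exp\{-J/\kappa+o(J)\}$.*

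The same finite mixture serves for the functionals of usual interest.

**Corollary 2.** *Assume (A) and $\int\phi^{-1/2}dG_0<\infty$. Almost surely, replacing $G$ by $Q_\epsilon$ changes each of the following by $O(\epsilon)$: the distribution function, density, hazard and cumulative hazard at any fixed point, and any fixed quantile of the population or of the maximum of a sample of fixed size. The implied constants may depend on $G$ and on the functional.*

Indeed, $f(\cdot;G)$ and $1-F(\cdot;G)$ are bounded away from zero on compact sets. Also, the $p$th quantile of the maximum of $N$ observations is the $p^{1/N}$th population quantile.

These statements are asymptotic in $\epsilon$, and their error terms depend on $G$. They concern the size of the final mixture, which determines the cost of storing and evaluating a draw. The construction uses the discarded atoms, so we claim no saving in the number of random variables generated.

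## 4. THE CONSTANT UNDER NORMAL-INVERSE GAMMA PRIORS

**Theorem 3.** *Assume (A), and let $\bar g=\iint g\,dG_0\,dG_0$.*

*(a) We have $0<\kappa<\nu$ and $\kappa\ge\nu/(1+\frac32\nu\bar g)$.*

*(b) If $\phi$ is inverse gamma with shape $a$ under $G_0$, then $\kappa$ depends only on $\nu$ and $a$, and*

$$\kappa\sim\frac{4}{3\pi^2a}\log\nu\qquad(\nu\to\infty).$$

*(c) If in addition $\nu=1$ and $a=2$, then $1/3\le\kappa\le17/37<0.46$.*

All three analyses in Gelfand and Kottas (2002) use a normal-inverse gamma base distribution with $\nu=1$ and $a=2$. They therefore share one optimal constant, despite their different data and scale hyperparameters. Table 1 compares it with the constants for truncation at the sample sizes of their galaxy example.

*Table 1. Coefficient of $\log(1/\epsilon)$ in the Number of Terms, for $\nu=1$ and $a=2$*

| Approximation | $n=10$ | $n=40$ |
|---|---|---|
| Partial sum with $\{(n+1)/(n+2)\}^J=\epsilon$ | 11.5 | 41.5 |
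| Stopping at unassigned mass $\epsilon$, repeated atoms merged | 1 | 1 |
| Best finite mixture | $\kappa\in[1/3,\,0.46)$ | the same $\kappa$ |

## 5. THE ROLE OF THE TAILS

Theorem 1 concerns the distribution function on the whole line. That requirement cannot be dropped, as a standard moment-matching argument shows (compare Ghosal and van der Vaart 2001).

**Theorem 4.** *Under (A), for each bounded interval $I$, almost surely there are probability measures $Q_\epsilon$ with $o(\log(1/\epsilon))$ atoms such that $\sup_{y\in I}|F(y;Q_\epsilon)-F(y;G)|<\epsilon$.*

Asymptotically, then, a mixture meant only for medians or interquartile ranges can be much smaller than one that is accurate everywhere. The cost $\kappa\log(1/\epsilon)$ comes from following the distribution ever farther into its tails, the region relevant to maxima of large samples.

## APPENDIX: PROOFS

### A.1 PRELIMINARIES

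**A Poisson representation.** Let the points $(t,\theta)$ form a Poisson process on $(0,\infty)\times\Theta$ with intensity $dt\,\alpha(d\theta)$, and put $W=\sum e^{-t}\delta_\theta$. It suffices to prove the almost sure statements for $W/W(\Theta)$.

To see this, write $G=\Gamma/\Gamma(\Theta)$, where the gamma process $\Gamma$ has jump intensity $w^{-1}e^{-w}dw\,\alpha(d\theta)$ and $\Gamma(\Theta)$ is independent of $G$. Construct $W$ from the jumps of $\Gamma$ below 1 and an independent Poisson process with the finite intensity $w^{-1}(1-e^{-w})dw\,\alpha(d\theta)$, $0<w<1$. The event that this process is empty and $\Gamma(\Theta)<1$ has positive probability and is independent of $G$. On it, $W=\Gamma$. So null sets for $W/W(\Theta)$ are null for $G$.

**Coordinates.** We identify $\theta$ with

$$(b,q)=\Big(\frac{2\mu}{1+\phi},\ \frac{\phi-1}{\phi+1}\Big)\in\mathbb R\times(-1,1).$$

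For complex $|z|\le1$, let $g(z,q)=\log|(1-qz)/(z-q)|$, the Green function of the unit disc. Then $g(q,q')=g(\theta,\theta')$.

For a holomorphic function $R$ and $\sigma\in\{0,1\}$, define

$$T_\sigma R(b,q)=\sum_{i\ge0}\frac{b^{2i+\sigma}}{(2i+\sigma)!}R^{(i)}(q).$$

These functions satisfy $\partial_q T_\sigma R=\partial_b^2T_\sigma R$. Cauchy's estimate and $(2i)!\ge(i!)^2$ give, also for complex $b$ and $q$,

$$|T_\sigma R(b,q)|\le(1+|b|)\,e^{|b|^2/r}\sup_{|z-q|\le r}|R(z)|. \tag{A.1}$$

**Hermite coefficients.** The orthonormal Hermite functions $\psi_k$ have generating function

$$\sum_k\psi_k(y)\frac{2^{k/2}v^k}{\sqrt{k!}}=\pi^{-1/4}e^{-y^2/2+2yv-v^2}.$$

Integrating against $N(\mu,\phi)$ turns the right side into $c(\theta)e^{bv+qv^2}$, where

$$c(\theta)=\pi^{-1/4}(1+\phi)^{-1/2}e^{-\mu^2/(2+2\phi)} .$$

Write $\langle Q,u\rangle=\int c\,u\,dQ$. Comparing coefficients gives, for $k=2m+\sigma$,

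$$\int\psi_k(y)f(y;Q)\,dy=\chi_k\,\langle Q,T_\sigma[z^m]\rangle,\qquad \chi_k=\frac{\sqrt{k!}}{2^{k/2}m!}. \tag{A.2}$$

The bounds $4^m/(2m+1)\le\binom{2m}{m}\le4^m$ give $(k+1)^{-1}\le\chi_k^2\le k+1$.

We also use that $\|\psi_k\|_1$, $\|\psi_k'\|_1$ and $\|\psi_k\|_\infty$ are $O(k+1)$. This follows from Cauchy–Schwarz, $\int y^2\psi_k^2=k+\frac12$, and $\psi_k'=\sqrt{k/2}\,\psi_{k-1}-\sqrt{(k+1)/2}\,\psi_{k+1}$.

**Localization.** Call $S$ *admissible* if it is a nonempty finite union of compact nondegenerate rectangles in the $(b,q)$ coordinates, on which the density of $\alpha$ lies between two positive constants. Every continuity point with positive density has such a rectangle as a neighborhood. By (A), $\alpha(S^c)$ can therefore be made arbitrarily small.

Fix an admissible $S\subset[-b_*,b_*]\times[-q_*,q_*]$, with $q_*<1$. Let $\kappa_S$ be (3.1) with $\alpha$ restricted to $S$. Since $g\ge0$ and $2h-h^2\le1$,

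$$\kappa_S\le\kappa\le\kappa_S+\alpha(S^c). \tag{A.3}$$

**Lemma 1.** *There is a continuous function $V$ on the closed unit disc, with $0<V\le1$ in the open disc, such that $h=1-V$ satisfies*

$$V(z)=\frac32\int_Sg(z,q)h(q)\,\alpha(d\theta),\qquad \kappa_S=\int_Sh(q)\,\alpha(d\theta)>0 .$$

*Proof.* The kernel $g$ is square integrable on $S\times S$, so it defines a compact operator. The functional in (3.1) is therefore weakly upper semicontinuous. On the nonnegative cone it tends to $-\infty$ as $\|h\|_2\to\infty$, so a maximizer $h$ exists.

Define $V$ from $h$ by the displayed integral. The first-order conditions give $h=(1-V)_+$ almost everywhere, and in particular $h\ne0$. The function $V$ is continuous, because $z\mapsto g(z,\cdot)$ is continuous into $L^2$. It is positive in the open disc and zero on the circle. It is harmonic off the support of the $q$-marginal of $h\alpha$, and is at most 1 on that support. The maximum principle gives $V\le1$ everywhere.

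Hence $h=1-V$, and the maximum equals $2\int h\,d\alpha-\int h(h+V)\,d\alpha=\int h\,d\alpha$. $\square$

We need one elementary estimate of Remez type.

**Lemma 2.** *Let $X_1,\dots,X_k$ be independent, with absolute values and densities bounded by $C_0$. Let the polynomial $P$ have degree at most $d\ge1$ in each variable, and let $\beta\neq0$ be one of its coefficients. Then, for $s>0$,*

$$\Pr\{|P(X)|\le|\beta|s^d\}\le C^ks^{1/2},$$

*where $C$ depends only on $C_0$.*

*Proof.* If $k=1$ and $P=\beta_0\prod_l(x-z_l)$, then $|\beta|\le2^d|\beta_0|\prod_l\max(1,|z_l|)$. Moreover, $E[\{\max(1,|z|)/|X_1-z|\}^{1/2}]$ is bounded over complex $z$. Hölder's inequality gives

$$E|P(X_1)|^{-1/(2d)}\le C|\beta|^{-1/(2d)}.$$

For general $k$, apply this to one variable at a time, each time selecting the power that occurs in the monomial of $\beta$. We get $E|P(X)|^{-1/(2d)}\le C^k|\beta|^{-1/(2d)}$. Markov's inequality completes the proof. $\square$

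### A.2 THE MAIN ESTIMATE

From now on $L$ is a sufficiently large integer. Constants $C$ do not depend on $L$, but may depend on $\alpha$, $S$ and fixed tolerances. An event holds *with overwhelming probability* if its failure probability is exponentially small in $L$.

Fix $\eta\in(0,1/10)$ and put $\lambda=e^{-\eta L}$. An atom of $W$ with $\theta\in S$ is called

- *primary* if $t\le Lh(q)$;
- *reserve* if $Lh(q)<t\le L(h(q)+\eta)$.

Atoms of either kind are *active*. Label the primary atoms $1,\dots,M$ and the reserve atoms $M+1,\dots,M'$, in random order within each group. Their positions form independent Poisson processes on $S$ with intensities $Lh\alpha$ and $\eta L\alpha$. With overwhelming probability,

$$|M-\kappa_SL|\le\eta L,\qquad M'\le3\nu L. \tag{A.4}$$

Give each primary atom an independent mark $(m_{0j},m_{1j})$, equal to $(2,1)$ or $(1,2)$ with equal probability. The $q_j$ are almost surely distinct. Define

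$$B_\sigma(z)=\prod_{j\le M}\Big(\frac{z-q_j}{1-q_jz}\Big)^{m_{\sigma j}},\qquad R_{\sigma jk}(z)=\frac{B_\sigma(z)}{(z-q_j)^k}\quad(1\le k\le m_{\sigma j}).$$

Let $u_1,\dots,u_{3M}$ be the functions $T_\sigma R_{\sigma jk}$. Let $\mathcal U$ consist of these together with all $T_\sigma[B_\sigma R]$, where $R$ lies in the unit ball of the Hardy space $H^2$ of the disc.

**Lemma 3.** *Let $\tau>0$. For every sufficiently small fixed $r>0$, the following hold with overwhelming probability.*

*(a) $|u(b,z)|\le e^{-LV(q)+\tau L}$ for all $u\in\mathcal U$, all real $|q|\le q_*$, and all complex $b,z$ with $|b|\le L^{1/4}$ and $|z-q|\le r$.*

*(b) $|R_{\sigma jm_{\sigma j}}(q_j)|\ge e^{-LV(q_j)-\tau L}$ for all $\sigma$ and all $j\le M$.*

*Proof.* The Poisson sum $-\log|B_\sigma(z)|=\sum_jm_{\sigma j}g(z,q_j)$ has mean $LV(z)$. Replace $g$ by $\min(g,T)$, which is jointly uniformly continuous. By Dini's theorem, the resulting means divided by $L$ increase to $V$ uniformly as $T\to\infty$. Chernoff's bound on a finite net then shows that, with overwhelming probability,

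$$|B_\sigma(z)|\le e^{-LV(z)+\tau L/3}\qquad(|z|\le1).$$

Take $r<(1-q_*)/8$ so small that $V$ varies by at most $\tau/3$ over distances up to $4r$. One of the circles of radii $2r$ and $4r$ about $q$ is at distance at least $r$ from $q_j$. By the maximum principle, $|R_{\sigma jk}|\le Ce^{-LV(q)+2\tau L/3}$ on $|z-q|\le2r$. The same bound holds for $B_\sigma R$, since $|R(z)|\le(1-|z|^2)^{-1/2}$. Now (A.1) gives (a).

For (b), note that

$$-\log|R_{\sigma jm_{\sigma j}}(q_j)|\le\sum_{i\ne j}m_{\sigma i}\,g(q_j,q_i).$$

By the Mecke formula, the expected number of violations is at most

$$CL\sup_{\sigma,\,|q|\le q_*}\Pr\Big\{\sum_im_{\sigma i}\,g(q,q_i)>LV(q)+\tau L\Big\}.$$

This is exponentially small by Chernoff's bound, because $\sup_q\int_Se^{g(q,q')/2}\alpha(d\theta')<\infty$. $\square$

Let $A$ be the $3M\times3M'$ matrix whose row $i$ contains, for each active atom $j$, the three entries

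$$e^{LV(q_j)}\,(-u_i,\ \partial_bu_i,\ \partial_qu_i)(b_j,q_j).$$

**Lemma 4.** *With overwhelming probability, every eigenvalue of $AA^T$ is at least $\lambda^2$.*

*Proof.* We first bound a determinant, which limits the number of badly conditioned directions. We then use the reserve atoms to remove those directions. Throughout we work on (A.4).

*Step 1: the determinant.* Let $\tau\in(0,1)$, to be chosen last, and assume the conclusions of Lemma 3 for $\tau$. They involve only the marks and the primary $q_j$. Given these, $b_1,\dots,b_M$ are independent and bounded, with uniformly bounded densities.

Let $A_0$ be the square submatrix belonging to the primary atoms. Each entry in the columns of atom $j$ is an entire function of $b_j$, bounded by $e^{2\tau L}$ on $|b_j|\le L^{1/4}/2$. Replace it by its Taylor polynomial of degree $d=\lceil L/\sqrt{\log L}\,\rceil$, and call the new matrix $\tilde A$. Each entry changes by at most $2e^{2\tau L}(2b_*L^{-1/4})^d$, so $\|A_0-\tilde A\|\le\lambda$.

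The polynomial $\det\tilde A$ has degree at most $3d$ in each $b_j$. Consider its coefficient $\beta$ of the monomial $\prod_{j:m_{1j}=2}b_j$. Write $u=(u_i)$. Apart from scalar factors, the columns of atom $j$ are $u,\partial_bu,\partial_b^2u$. Differentiating the determinant once in $b_j$ replaces them by $u,\partial_bu,\partial_b^3u$, since the other terms have repeated columns. At $b_j=0$ the entries are as follows, with all functions evaluated at $q_j$.

| Mark of atom $j$ | Row $T_0R$ | Row $T_1R$ |
|---|---|---|
| $(2,1)$, not differentiated | $(R,\,0,\,R')$ | $(0,\,R,\,0)$ |
| $(1,2)$, differentiated | $(R,\,0,\,0)$ | $(0,\,R,\,R')$ |

For $i\ne j$, the function $R_{\sigma ik}$ vanishes to order $m_{\sigma j}$ at $q_j$. So $\beta$ is, up to sign, the product over $(\sigma,j)$ of the determinants of the blocks

$$e^{LV(q_j)}\big[R^{(l)}_{\sigma jk}(q_j)\big]_{1\le k\le m_{\sigma j},\ 0\le l<m_{\sigma j}} . \tag{A.5}$$

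With its rows in reverse order, each block is triangular with diagonal entries $e^{LV(q_j)}R_{\sigma jm_{\sigma j}}(q_j)$. Lemma 3(b) gives $|\beta|\ge e^{-3M\tau L}$.

By Lemma 2, $|\det\tilde A|\ge|\beta|e^{-\tau L^2}$ except with probability at most $C^Me^{-\tau L^2/(6d)}\le e^{-L}$. Put $\Sigma_0=A_0A_0^T+\lambda^2I$. As quadratic forms, $\tilde A\tilde A^T\le2\Sigma_0$. Hence, with overwhelming probability,

$$\det\Sigma_0\ge e^{-C_1\tau L^2},\qquad\det(AA^T+\lambda^2I)\le e^{C_1\tau L^2}, \tag{A.6}$$

where $C_1$ depends only on $\nu$. The second bound is Hadamard's inequality, since all entries of $A$ are at most $e^{2\tau L}$ in modulus.

*Step 2: a new atom detects any given direction.* We show that there is $p>0$, independent of $L$ and of the $\tau$ in Step 1, with the following property. With overwhelming probability over the primary atoms, every unit vector $\xi\in\mathbb R^{3M}$ satisfies

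$$\alpha\{\theta\in S:\ e^{LV(q)}|\xi^Tu(\theta)|\ge\lambda^{1/2}\}\ge p\,\alpha(S). \tag{A.7}$$

Let $X_1$ be uniform on the $b$-side of one of the rectangles of $S$. Let $X_2$ be independent of $X_1$ and uniform on a unit interval containing 0. Choose $s\in(0,1)$, depending only on $S$, so that the bound of Lemma 2 is at most $1/2$ for all such pairs. Put $\rho=s/e$, and choose $\tau_1>0$ with

$$\tau_1\{5+6\log(1/s)\}<\eta/2 .$$

Apply Lemma 3 with $\tau_1$. Take $r$ smaller than the $q$-sides of the rectangles, and so small that $V$ varies by at most $\tau_1$ over distances up to $r$.

Some coordinate of $\xi$, say with index $(\sigma,j,k)$, has modulus at least $(3M)^{-1/2}$. The block (A.5) has entries at most $Ce^{\tau_1L}$ and diagonal entries at least $e^{-\tau_1L}$ in modulus. Its inverse therefore has norm at most $Ce^{3\tau_1L}$. Consider

$$U(x_1,x_2)=e^{LV(q_j)}\,\xi^Tu(x_1,\,q_j+\rho rx_2).$$

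Its Taylor coefficients of $x_1^\sigma x_2^l$, $l<m_{\sigma j}$, involve only this block. So one of them has modulus at least $e^{-4\tau_1L}$.

Also $|U|\le\sqrt{3M}\,e^{\tau_1L}$ for complex $|x_1|\le L^{1/4}$ and $|x_2|\le1/\rho$. Truncate its Taylor series at degree $d_1=\lceil6\tau_1L\rceil$ in each variable. On $|x_1|\le b_*$, $|x_2|\le1$, the error is at most

$$C\sqrt L\,e^{\tau_1L}\rho^{d_1}\le\tfrac12e^{-4\tau_1L}s^{d_1}.$$

Take a rectangle of $S$ containing $\theta_j$, and within it a strip of $q$-width $\rho r$ containing $\theta_j$. By Lemma 2, on at least half of the strip's area,

$$e^{LV(q)}|\xi^Tu(\theta)|\ge\tfrac12e^{-5\tau_1L}s^{d_1}\ge\lambda^{1/2}.$$

The density of $\alpha$ is bounded below on $S$, so (A.7) follows.

*Step 3: adding reserve atoms.* With overwhelming probability there are at least $k_*=\lceil\eta\alpha(S)L/2\rceil$ reserve atoms. Given their number, their positions are independent draws from $\alpha$ normalized on $S$. Reveal the first $k_*$ in turn. Let $v_k$ be the first column of $A$ belonging to the $k$th, and put $\Sigma_k=\Sigma_{k-1}+v_kv_k^T$.

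Let $\xi_k$ be a unit eigenvector for the least eigenvalue of $\Sigma_{k-1}$. Call step $k$ a success if that eigenvalue is at least $2\lambda^2$, or if $|\xi_k^Tv_k|\ge\lambda^{1/2}$. By (A.7), each step has conditional success probability at least $p$. So there are at least $pk_*/2$ successes with overwhelming probability.

Suppose that the least eigenvalue of $\Sigma_{k_*}$ is below $2\lambda^2$. The same is then true at every earlier step. Each success multiplies the determinant by

$$1+v_k^T\Sigma_{k-1}^{-1}v_k\ge\frac1{2\lambda},$$

and no step decreases it. Since $\Sigma_{k_*}\le AA^T+\lambda^2I$, (A.6) gives

$$\tfrac12\,pk_*(\eta L-\log2)\le2C_1\tau L^2 .$$

This is false if $\tau$ is chosen small enough. Hence $AA^T+\lambda^2I\ge2\lambda^2I$. $\square$

**Moving the active atoms.** Call the marked configuration of active atoms *good* if (A.4), Lemma 3(a) with $\tau=\eta$ and a fixed $r$, and the conclusion of Lemma 4 all hold. This has overwhelming probability.

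Give atom $j$ the coordinates $Z_j=(s_j,b_j,q_j)$, where $s_j=t_j-\log c(\theta_j)$. Its contribution to $\langle W,u\rangle$ is then $e^{-s_j}u(b_j,q_j)$. Put $\ell_j=e^{s_j-Lh(q_j)}$, so that

$$C^{-1}e^{-L}\le\ell_j\le C/\lambda .$$

Let $\mathcal B$ be the closed Euclidean ball of radius $\lambda^4$ about 0 in $\mathbb R^{3M'}$. For $x=(x_j)\in\mathcal B$, with $x_j\in\mathbb R^3$, let $W_x$ be the positive measure obtained from $W$ by moving each $Z_j$ to $Z_j+\ell_jx_j$. Define

$$\Psi(x)=e^L\big(\langle W_x-W,u_i\rangle\big)_{i\le3M}.$$

Let $E$ be the row space of $A$, which has dimension $3M$.

**Lemma 5.** *For a good configuration and $x,x'\in\mathcal B$:*

*(a) $e^L|\langle W_x-W,u\rangle|\le1/2$ for all $u\in\mathcal U$.*

*(b) $|\Psi(x)-\Psi(x')|\ge\lambda|x-x'|/2$ whenever $x-x'\in E$.*

*(c) $\Psi(\mathcal B)$ contains the ball of radius $\lambda^5/2$ about 0.*

*Proof.* Each atom moves by at most $C\lambda^3$, which tends to 0, and $e^Le^{-s_j}\ell_j=e^{LV(q_j)}$. By Lemma 3(a) and Cauchy's estimates, the first partial derivatives of $e^L\langle W_x-W,u\rangle$ are at most $C/\lambda$ in modulus on $\mathcal B$. The second are at most $C/\lambda^2$, and they vanish across different atoms.

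The first bound gives (a). Since $D\Psi(0)=A$, the second gives

$$\|D\Psi(x)-A\|\le CL\lambda^2\le\lambda/2 .$$

Together with Lemma 4, this gives (b).

For (c), let $A^+=A^T(AA^T)^{-1}$, which has norm at most $1/\lambda$. If $|y|\le\lambda^5/2$, the map $x\mapsto x+A^+(y-\Psi(x))$ has Lipschitz constant at most $1/2$ on $E\cap\mathcal B$ and sends that set into itself. Its fixed point solves $\Psi(x)=y$. $\square$

### A.3 PROOFS OF THE THEOREMS

**Proof of Theorem 1:** We use the theorem of Warren (1968) in the following form (see Goldberg and Jerrum 1995). If $N\ge k$, then $N$ real polynomials of degree at most $d$ in $k$ variables take at most $(8edN/k)^k$ sign patterns in $\{-1,0,1\}^N$.

Fix $\delta\in(0,1/2)$, and put $J=\lfloor(1-\delta)\kappa_SL\rfloor$ and $\zeta=e^{-\delta L}$. Call $W$ *compressible* if some signed $Q$ with at most $J$ atoms has

$$\sup_y|F(y;Q)-F(y;W)|<e^{-(1+2\delta)L}.$$

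Condition on $M$ and $M'$ satisfying (A.4), on the marks, and on all inactive atoms. The change from $t_j$ to $s_j$ has Jacobian 1. So the $Z_j$ are independent, with densities at most $C/L\le1$ on a box of volume at most $CL$. It is therefore enough to bound the Lebesgue measure of the good compressible configurations.

*A local volume bound.* Fix a good configuration. Each $R_{\sigma jk}$ is bounded by $C$ on the unit circle. It is holomorphic and bounded by $C^M$ on a fixed larger disc. Its Taylor polynomial at 0 of degree $L^2$ thus has coefficients bounded by $C$, and approximates it within $e^{-3L}$ on the unit disc.

Let $\tilde u_i$ be the images of these polynomials under the corresponding $T_\sigma$, and put

$$\Pi(Q)=e^L\big(\langle Q-W,\tilde u_i\rangle\big)_{i\le3M}.$$

By (A.1), $\|\Pi(W_x)-\Psi(x)\|_\infty\le CLe^{-2L}$. By (A.2) and integration by parts,

$$\|\Pi(Q)-\Pi(W_x)\|_\infty\le L^Ce^L\sup_y|F(y;Q)-F(y;W_x)| .$$

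If $W_x$ is compressible with approximant $Q$, it follows that $\|\Pi(Q)-\Psi(x)\|_\infty\le\zeta$. Lemma 5(a) then gives $\|\Pi(Q)\|_\infty\le1$.

For $Q=\sum_{l\le J}w_l\delta_{\theta'_l}$, each coordinate of $\Pi(Q)$ is a polynomial of degree at most $2L^2+2$ in the $3J$ real variables $(w_lc(\theta'_l),b'_l,q'_l)$. Apply Warren's theorem to the polynomials $\Pi_i-k\zeta$, for integers $|k|\le1+1/\zeta$. It shows that the possible values of $\Pi(Q)$ in $[-1,1]^{3M}$ are covered by at most $(L^C/\zeta)^{3J}$ cubes of side $\zeta$.

Fix one of these cubes, and consider the $x\in\mathcal B$ for which $\Psi(x)$ is within $\zeta$ of it in the maximum norm. By Lemma 5(b), this set meets each translate of $E$ in a set of diameter at most $6\sqrt{3M}\,\zeta/\lambda$. The projection of $\mathcal B$ on $E^\perp$ has volume at most 1. By Fubini's theorem and (A.4),

$$\operatorname{vol}\{x\in\mathcal B:W_x\text{ compressible}\}\le(L^C/\zeta)^{3J}(L\zeta/\lambda)^{3M}\le e^{-3\delta^2\kappa_SL^2+C_2\eta L^2}, \tag{A.8}$$

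where $C_2$ depends only on $\nu$.

*Covering the good configurations.* For a good configuration, define integers $k_j$ by

$$2^{-k_j}\le\ell_j\lambda^5<2^{1-k_j}.$$

They lie in $[0,3L]$. For each possible vector $(k_j)$, tile $\mathbb R^{3M'}$ by products of three-dimensional dyadic cubes of sides $2^{-k_j}$.

Suppose a tile contains a good configuration having this vector. In the $x$ coordinates of that configuration, the tile lies inside $\mathcal B$ and has volume at least $(\lambda^5/2)^{3M'}$. Choose $\eta$ small in terms of $\delta$, $\kappa_S$ and $\nu$. Then (A.8) shows that compressible configurations occupy at most a fraction $e^{-\delta^2\kappa_SL^2}$ of the tile.

There are at most $(3L+1)^{M'}$ vectors $(k_j)$. For each, the relevant tiles have total volume at most $(CL)^{M'}$. The probability of being both good and compressible is thus at most

$$\exp\{-\delta^2\kappa_SL^2+O(L\log L)\}.$$

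By the Borel–Cantelli lemma, $W$ is almost surely not compressible for all large $L$. Normalizing $W$ changes the tolerance by a factor independent of $L$. Since $J^-$ is monotone in $\epsilon$, the limit inferior in the theorem is at least $(1-\delta)\kappa_S/(1+2\delta)$. Let $\delta\to0$ and $\alpha(S^c)\to0$ along sequences, and use (A.3). $\square$

**Proof of Theorem 2:** Let $W'$ be the part of $W$ with $\theta\in S$ and $t>L(h(q)+8\eta)$. Let $W''$ be the part with $\theta\notin S$ and $t>L$. By Markov's inequality and Poisson tail bounds, the following hold with probability $1-O(L^{-2})$:

- the active configuration is good;
- the sum of $e^{-t+Lh(q)}$ over the atoms of $W'$, whose mean is $\alpha(S)\lambda^8$, is at most $\lambda^7$;
- $W''(\Theta)\le L^2e^{-L}$;
- $W-W'-W''$ has at most $\{\kappa_S+\alpha(S^c)+(8\nu+1)\eta\}L$ atoms.

Almost surely, they hold for all large $L$.

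Lemma 3(a) and $h+V=1$ give $e^L|\langle W',u\rangle|\le C\lambda^6$ for every $u\in\mathcal U$. By Lemma 5(c), we can choose $x\in\mathcal B$ with $\Psi(x)=e^L(\langle W',u_i\rangle)_i$. Put

$$Q=W_x-W'-W'',\qquad\Delta=W_x-W-W' .$$

Then $Q$ is a positive measure obeying the above bound on the number of atoms, and $Q-W=\Delta-W''$. By construction and Lemma 5(a),

$$\langle\Delta,u_i\rangle=0\quad(i\le3M),\qquad|\langle\Delta,u\rangle|\le e^{-L}\quad(u\in\mathcal U). \tag{A.9}$$

For fixed $\sigma$, the $R_{\sigma jk}$ form a basis of the orthogonal complement of $B_\sigma H^2$ in $H^2$. Indeed, they are linearly independent, and their number is the codimension $\deg B_\sigma$. They are orthogonal to $B_\sigma H^2$ because $|B_\sigma|=1$ on the circle and $(z-q_j)^{-k}$ has only negative Fourier frequencies there.

Hence $z^m$ is a linear combination of the $R_{\sigma jk}$ plus a term $B_\sigma R$ with $\|R\|_{H^2}\le1$. By (A.9),

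$$|\langle\Delta,T_\sigma[z^m]\rangle|\le e^{-L}\qquad\text{for all }m\text{ and }\sigma .$$

The measure $\Delta$ has total variation at most $CL$ and is supported in a fixed compact subset of $\Theta$. So (A.1) also bounds these quantities by $CL\rho_0^{2m+\sigma}$, for a fixed $\rho_0<1$.

The function $f(\cdot;\Delta)$ is square integrable and so equals its Hermite series. By (A.2),

$$\|f(\cdot;\Delta)\|_1+\|f(\cdot;\Delta)\|_\infty\le C\sum_{k\ge0}(k+1)^{3/2}\min(e^{-L},L\rho_0^k)\le L^3e^{-L}.$$

Thus $\|f(\cdot;Q)-f(\cdot;W)\|_1\le2L^3e^{-L}$. After both measures are normalized, the error is at most $4L^3e^{-L}/W(\Theta)$. It is below $\epsilon$ for some $L=(1+o(1))\log(1/\epsilon)$. Now let $\eta\to0$ and $\alpha(S^c)\to0$ along sequences, use $\kappa_S\le\kappa$, and diagonalize.

Finally, suppose that $\int\phi^{-1/2}dG_0<\infty$. Then $f(\cdot;W)$ is almost surely bounded, and $E\|f(\cdot;W'')\|_\infty\le Ce^{-L}$. So $\|f(\cdot;W'')\|_\infty\le L^2e^{-L}$ for all large $L$, almost surely. The same measures $Q$ therefore give the uniform bound. $\square$

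**Proof of Theorem 3:** Lemma 1 gives $0<\kappa_S<\alpha(S)$, so $0<\kappa<\nu$ by (A.3). Taking $P=G_0$ in (3.2) completes (a).

For (b), $g$ is invariant under rescaling of $\phi$, so we may take $1/\phi$ to be standard gamma. Then $x=\log\phi$ has density $p(x)=\exp(-ax-e^{-x})/\Gamma(a)$. Moreover $g=\gamma(x-x')$, where

$$\gamma(x)=\log\coth(|x|/2)=2\sum_{k\text{ odd}}\frac{e^{-k|x|}}{k}.$$

The series shows that $\gamma$ is positive definite and has integral $\pi^2/2$.

Put $c_0=3\pi^2/4$. By Young's inequality, the last term of (3.1) is at most $c_0\int(\nu ph)^2dx$ in magnitude. Taking $h=1/(1+c_0\nu p)$ gives

$$\kappa\ge\int\frac{\nu p(x)}{1+c_0\nu p(x)}\,dx .$$

For each $\delta\in(0,1)$, $\nu p\to\infty$ uniformly on $[0,(1-\delta)a^{-1}\log\nu]$. Hence $\kappa\ge(1+o(1))\log\nu/(ac_0)$.

Conversely, let $I=[-\log(2\log\nu),\ a^{-1}\log\nu]$, so that $\alpha\{x\notin I\}=O(1)$. Integrate the inequality $V\le1$ of Lemma 1 over all $x$ within distance $T$ of $I$. This gives

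$$\frac32\Big(\int_{-T}^T\gamma\Big)\int_{S\cap\{x\in I\}}h\,d\alpha\le|I|+2T .$$

Since $h\le1$ and $S$ is arbitrary, (A.3) yields

$$\kappa\le\frac{|I|+2T}{\frac32\int_{-T}^T\gamma}+O(1).$$

Divide by $\log\nu$, and let $\nu\to\infty$ and then $T\to\infty$. This proves (b).

For (c), $\phi/(\phi+\phi')$ is $Be(2,2)$ for independent draws from $G_0$. Hence

$$\bar g=\frac32\int_0^1(1-v^2)\log(1/v)\,dv=\frac43,$$

and (a) gives $\kappa\ge1/3$.

For the upper bound, let $V_0=\frac32\gamma*p$, which has mean 2 under $G_0$. We have $p\le4e^{-2}$, and $\gamma$ decreases on $(0,\infty)$ with $\gamma(x)\le\log(2/x)+x^2/12$. With $l=e^2/8$, it follows that

$$\gamma*p\le\frac1l\int_0^l\gamma\le1+\log(2/l)+l^2/36<1.8 .$$

So $V_0\le2.7$ and $\int V_0^2\,dG_0\le5.4$. Positive definiteness, applied to $h-s$ with $s$ constant, gives

$$\frac32\iint g\,hh\,dG_0\,dG_0\ge2s\int hV_0\,dG_0-2s^2 .$$

Substituting in (3.1) and maximizing pointwise over $h$,

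$$\kappa\le\int(1-sV_0)^2dG_0+2s^2\le1-4s+7.4s^2 .$$

The choice $s=10/37$ gives $17/37$. $\square$

**Proof of Theorem 4:** Fix an admissible $S$ and $\delta>0$. The functions $K(\cdot;\theta)$, $\theta\in S$, are entire and uniformly bounded on each disc. By Cauchy's estimate on a sufficiently large fixed disc, their Taylor polynomials of degree $\lfloor\delta L\rfloor$ are within $e^{-L}$ of them on $I$, for large $L$.

By Carathéodory's theorem, the restriction of $W$ to $S$ can be replaced by a positive measure on $S$ with at most $\delta L+2$ atoms, the same mass, and the same integrated Taylor coefficients. Outside $S$, keep the atoms with $t\le L$.

Almost surely, the result has at most $\{\delta+\alpha(S^c)+o(1)\}L$ atoms. After normalization, its error on $I$ is $O(L^2e^{-L})$. Let $\delta$ and $\alpha(S^c)$ tend to 0 along sequences, and diagonalize. $\square$
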